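\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\iid}{\emph{i.i.d.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}[1]{\mathbf{#1}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{PDE-based ranking with few samples per grid cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PDE-based ranking approximates non-dominated sorting by feeding a histogram of $k$ samples to an upwind scheme with grid spacing $h$. We determine what the algorithm computes when the histogram is too noisy to estimate the density. For \iid~samples with a continuous positive density on $[0,1]^d$, $d\geq2$, the output has a continuum limit whenever $k\to\infty$, $h\to0$ and $kh^d\to\lambda\in[0,\infty]$. The limit is the intended one for $\lambda=\infty$, a multiple of it for $\lambda=0$, and the value of a different variational problem in between. We prove that the ranking is asymptotically correct for all such densities if and only if $kh^d$ has no limit point in $(0,\infty)$. For the uniform density, the relative bias of the limit on the diagonal is asymptotic, as $\lambda\to\infty$, to $-(d-2)/(2d^2\lambda)$ when $d\geq3$ and to $-1/(48\lambda^2)$ when $d=2$.
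\end{abstract}

\section{Introduction}

Non-dominated sorting ranks a finite subset of $\R^d$ by stripping off its minimal elements in the componentwise order $\leqq$, then the minimal elements of what is left, and so on. The layers are called Pareto fronts, and they supply the fitness values in many evolutionary algorithms for multiobjective optimization~\cite{deb}. In a set of $n$ points, the index of the front containing $x$ equals $u_n(x)$, the length of a longest chain of points $\leqq x$.

For $n$ uniform points in the unit cube, the longest chain has length asymptotic to $c_dn^{1/d}$, where $c_2=2$ and $c_d<e$~\cite{hammersley,logan,vershik,bollobas}. Deuschel and Zeitouni~\cite{deuschel} treated non-uniform densities in the plane. Calder, Esedo\=glu and Hero~\cite{ceh14} proved that for \iid~points with a continuous density $f$ on the cube, $n^{-1/d}u_n\to c_dd^{-1}U$ uniformly almost surely. Here $U$ is the nondecreasing viscosity solution of
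\[\text{(P)}\qquad U_{x_1}\cdots U_{x_d}=f,\qquad U=0\ \text{ on the coordinate hyperplanes},\]
and it is given by
\begin{equation}\label{eq:U}
U(x)=\sup_\gamma\int_0^1 d\,\big(f(\gamma)\,\gamma_1'\cdots\gamma_d'\big)^{1/d}\,dt,
\end{equation}
the supremum being over Lipschitz curves from $\vb0$ to $x$ with $\gamma'\geqq\vb0$. Rates for this limit appear in~\cite{cook}.

In~\cite{ceh15} the same authors turned this limit into an algorithm, PDE-based ranking. One forms a histogram of $k\ll n$ of the points on a grid of spacing $h$, solves (P) by an upwind scheme with the histogram in place of $f$, and ranks the data by the output $\hat U_h$. Their error estimate contains the term $k^{-1/(2d)}h^{-1}$, so it needs $kh^{2d}\to\infty$. A statistical rate was later proved in~\cite{abbasi}, and more accurate schemes were given in~\cite{calder17}. To our knowledge, the published guarantees all begin by showing that the histogram is close to $f$. Yet the algorithm is used where this is false. In one experiment of~\cite{ceh15}, $h=1/250$ and $10^3\leq k\leq10^8$, so the mean number of samples per cell runs from $0.016$ to $1600$. At the low end nearly every cell is empty.

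In this paper we ask for which $k$ and $h$ the algorithm finds the right ranking, and what it finds otherwise. Let $d\geq2$, let $f$ be continuous and positive on the cube, and let $k\to\infty$, $h\to0$ and $kh^d\to\lambda$. Theorem~\ref{thm:limit} gives three limits, uniformly in probability.
\begin{itemize}
\item If $\lambda=\infty$ then $\hat U_h\to U$, however slowly $kh^d$ grows.
\item If $\lambda=0$ then the scheme sorts the $k$ samples, to leading order, and $\hat U_h\to c_dd^{-1}U$.
\item If $0<\lambda<\infty$ then $\hat U_h\to U^\lambda$, which is given by \eqref{eq:U} with a new integrand.
\end{itemize}
The first two limits have the correct level sets. We prove that for every $\lambda\in(0,\infty)$ the third does not, for some smooth positive density (Theorem~\ref{thm:rank}). The uniform density is an example for all $\lambda$ if $d\geq3$, and for large $\lambda$ if $d=2$. So the ranking is consistent on coarse grids and on very fine grids, and fails to be consistent in between.

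The failure is delicate in the plane. Since $c_2=2$, the two outer limits agree, and one might expect $U^\lambda=U$ for all $\lambda$. For the uniform density and $x$ on the diagonal we show that, as $\lambda\to\infty$,
\begin{equation}\label{eq:bias}
\frac{U^\lambda(x)}{U(x)}=1-\frac{d-2}{2d^2\lambda}+o(\lambda^{-1})\quad(d\geq3),\qquad
\frac{U^\lambda(x)}{U(x)}=1-\frac{1}{48\lambda^2}+o(\lambda^{-2})\quad(d=2).
\end{equation}
The planar bias is so small because the scheme has an exactly stationary version, whose noise nearly matches the Poisson law in its first two moments. The constant $1/48$ comes from the mismatch of the third moments.

The existence of $U^\lambda$ is a homogenization result, in the spirit of those for viscous Hamilton--Jacobi equations~\cite{krv,lions} and growth models~\cite{rezakhanlou}. Our proof uses superadditivity as in~\cite{hammersley,kingman}, and we use Kesten's martingale method~\cite{kesten} to reduce to finite boxes. For \eqref{eq:bias} we compare the scheme with a directed polymer, using Bolthausen's martingale~\cite{bolthausen} when $d\geq3$. The closest precedent for $d=2$ is the work of Adhikari and Chatterjee~\cite{adhikari}, from which we take the idea of an approximate Cole--Hopf transformation. They treat symmetric recursions with additive noise, up to the time at which the KPZ equation appears. We need the growth rate at infinite time, which for polymers in weak noise was found by Nakashima~\cite{nakashima}. Our stationary model is a lattice relative of the stationary Hammersley process~\cite{aldous}.

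Section~\ref{sec:scheme} sets up the scheme, and Section~\ref{sec:conv} proves the continuum limits. We compute the bias in Section~\ref{sec:bias}, and draw the consequences for ranking in Section~\ref{sec:rank}.

\section{Numerical scheme}\label{sec:scheme}

We write $x<y$ if $x_i<y_i$ for all $i$, $(x,y]=\{z:x<z\leqq y\}$, and $\vb1=(1,\dots,1)$. The \emph{level} of $x$ is $\tau(x)=x_1+\dots+x_d$, and $\Delta=\{p\geqq\vb0:\tau(p)=1\}$. Throughout, $d\geq2$ and
\begin{itemize}
\item[(A)] $Y_1,\dots,Y_k$ are \iid~with a continuous, strictly positive density $f$ on $[0,1]^d$.
\end{itemize}
Let $h=1/m$ with $m=m(k)\in\N$. All limits in $k$ are taken with $m\to\infty$, and we set $\lambda_k=kh^d$.

\begin{algorithm}[PDE-based ranking~\cite{ceh15}]\label{alg}\leavevmode
\begin{enumerate}
\item For $z\in\{1,\dots,m\}^d$, let $N_z$ be the number of samples in the cell $(h(z-\vb1),hz]$.
\item Compute the nondecreasing grid function $\hat U_h$ that vanishes on the coordinate hyperplanes and satisfies $\prod_i\big(\hat U_h(hz)-\hat U_h(hz-he_i)\big)=N_z/k$.
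\item Extend $\hat U_h$ to each cell by any interpolation that stays between its corner values.
\end{enumerate}
\end{algorithm}
We attach a cell to its upper corner, where~\cite{ceh15} uses the lower one, so that no sample is discarded.

For $a\in\R^d$ and $N\geq0$, let $G(a,N)$ be the root $u\geq\max_ia_i$ of $\prod_i(u-a_i)=N$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:G}
G(a,N)=\max_{p\in\Delta}\big\{p\cdot a+d(Np_1\cdots p_d)^{1/d}\big\}.
\end{equation}
Hence $G$ is nondecreasing in all variables and convex in $a$, we have $G(a+c\vb1,N)=G(a,N)+c$, and
\begin{equation}\label{eq:Gbounds}
\min_ia_i+N^{1/d}\leq G(a,N)\leq\max_ia_i+N^{1/d},\qquad|G(a,N)-G(a,N')|\leq|N^{1/d}-N'^{1/d}|.
\end{equation}
If some $a_i=-\infty$ we set $G(a,N)=\max_ia_i$. Given counts $N_z\geq0$, $z\in\Z^d$, we study the recursion
\[\text{(S)}\qquad w(z)=G\big(w(z-e_1),\dots,w(z-e_d),N_z\big).\]
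The \emph{cone} $\C(z,s)$ consists of the sites $x\leqq z$ with $\tau(x)\geq s$, and its \emph{base} consists of those with $\tau(x)=s$. Induction on the level gives the \emph{comparison principle}: if $w$ satisfies (S) with $\leq$ and $w'$ satisfies (S) with $\geq$ above the base, and $w\leq w'+c$ on the base, then $w\leq w'+c$ on the cone.

Let $u(x,\cdot)$ be the solution of (S) above level $\tau(x)$ that equals $0$ at $x$ and $-\infty$ on the rest of that level. Then $u(x,y)=-\infty$ unless $y\geqq x$. On the faces of the orthant $\{y\geqq x\}$ it vanishes, and inside the orthant it depends only on the counts in $(x,y]$. It is nondecreasing in $y$, and by comparison
\begin{equation}\label{eq:super}
u(x,z)\geq u(x,y)+u(y,z)\qquad\text{for }x\leqq y\leqq z.
\end{equation}
In particular $u(x,y)$ increases with the box $(x,y]$. For the counts of Algorithm~\ref{alg}, extended by zero,
\[\hat U_h(hz)=k^{-1/d}u(\vb0,z).\]

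\section{Convergence of the algorithm}\label{sec:conv}

The maximizer in \eqref{eq:G} generally puts weight on every neighbor. So $u$ is not a maximum over paths, and optimizing \eqref{eq:super} over $y$ need not give equality. Lemma~\ref{lem:max} shows that the loss is sublinear, which is enough to obtain a variational formula.

\subsection{Analysis of the numerical scheme}

A \emph{path} is a sequence of sites with steps in $\{e_1,\dots,e_d\}$.

\begin{lemma}\label{lem:path}
Let $u,u'$ correspond to counts $N,N'$ with $|N_z^{1/d}-N_z'^{1/d}|\leq\eta_z$. Suppose the $\eta_z$ are independent and $\E e^{\theta\eta_z}\leq2$ for some $\theta>0$. Then for $y\geqq\vb0$,
\[\E\max_{\vb0\leqq z\leqq y}|u(\vb0,z)-u'(\vb0,z)|\leq\theta^{-1}\log(2d)\,\tau(y).\]
\end{lemma}
\begin{proof}
By \eqref{eq:Gbounds} and induction, the maximum is at most the largest sum of $\eta$ along a path from $\vb1$ to $y$. There are at most $d^{\tau(y)}$ such paths, each with at most $\tau(y)$ sites. Apply Jensen's inequality to the exponential of $\theta$ times this largest sum.
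\end{proof}

\begin{lemma}\label{lem:shape}
Let the $N_z$ be \iid~Poisson with mean $r>0$. The limit
\[\mu_r(v)=\lim_{t\to\infty}t^{-1}\E\,u(\vb0,\lfloor tv\rfloor),\qquad v\geqq\vb0,\]
exists. It is concave, $1$-homogeneous, symmetric and continuous in $v$, and vanishes when $v_1\cdots v_d=0$. There is a function $\omega$ with $\omega(0+)=0$ such that $|\mu_r(v)-\mu_{r'}(v)|\leq\omega(|r-r'|)\tau(v)$. Moreover,
\[\frac1m\max_{\vb0\leqq x\leqq y\leqq m\vb1}|u(x,y)-\mu_r(y-x)|\to0\quad\text{in probability as }m\to\infty.\]
\end{lemma}
\begin{proof}
By \eqref{eq:super} and Fekete's lemma the limit exists and is superadditive and homogeneous, hence concave. It is finite by Lemma~\ref{lem:path} with $N'=0$. For $r'>r$, write $N'=N+\eta$ with $\eta$ Poisson of mean $r'-r$. Lemma~\ref{lem:path} applies with $\theta\to\infty$ as $r'-r\to0$, and this gives $\omega$.

Only continuity at the boundary is in question. Let $K\in\N$ and $N'=\min(N,K)$. If $\alpha>\vb0$ and $\alpha_1\cdots\alpha_d=K$, then $u'(\vb0,y)\leq\alpha\cdot y$ by comparison. Minimizing over $\alpha$, and using Lemma~\ref{lem:path} with $\eta=(N-K)_+$, we get
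\[\mu_r(v)\leq d(Kv_1\cdots v_d)^{1/d}+\eps_K\tau(v),\qquad\text{where }\eps_K\to0\text{ as }K\to\infty.\]
This proves continuity at the boundary.

Finally, fix $J$ and let $q=\lfloor m/J\rfloor$. By Kingman's theorem~\cite{kingman}, $u(qa,qb)/q\to\mu_r(b-a)$ in probability for each of the finitely many integer pairs $\vb0\leqq a\leqq b\leqq(J+1)\vb1$. Every box in $(\vb0,m\vb1]$ lies between two boxes of this form, the inner one possibly empty, whose sides differ by at most $2q$. Use the monotonicity of $u$ in the box and the uniform continuity of $\mu_r$, and let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $T\geq3$ and $0\leq\tau(z)-s\leq T$. Suppose that $N_y\leq\log T$ on $\C(z,s)$ and that $w:\C(z,s)\to[-\infty,\infty)$ solves (S) above the base. Let $w^*$ be the maximum of $w(x)+u(x,z)$ over $x$ in the base. Then, with $C=C(d)$,
\[w^*\leq w(z)\leq w^*+CT^{1-\frac1{2d}}\log^2T.\]
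\end{lemma}
\begin{proof}
The lower bound holds by comparison. For the upper bound we smooth the maximum. Let $\delta=T^{-1/(2d)}$, $L=\delta^{1-d}\log T$ and $\beta=\delta/L$. For $x$ in the base put $w_x(y)=(1+\delta)^{-1}w(x)+u(x,y)$, and define
\[\Phi(y)=\frac1\beta\log\sum_xe^{\beta w_x(y)},\qquad W(y)=(1+\delta)\Phi(y)+\delta(\tau(y)-s).\]
Then $W=w$ on the base. We claim that $W$ satisfies (S) with $\geq$ at every $y$ above the base. This is trivial if $\Phi(y)=-\infty$. Otherwise, for those $x$ with $w_x(y)>-\infty$, set
\[\rho_x=e^{\beta(w_x(y)-\Phi(y))},\qquad J_{x,i}=\min\{w_x(y)-w_x(y-e_i),L\}\geq0.\]
The $\rho_x$ sum to one. We have
\begin{equation}\label{eq:J}
\prod_i(J_{x,i}+\delta)\geq N_y.
\end{equation}
Indeed, if some $J_{x,i}=L$, the product is at least $L\delta^{d-1}=\log T$. If not, then $y>x$ and $\prod_iJ_{x,i}=N_y$. Using $-\log t\geq1-t$ and $1-e^{-t}\geq t-t^2/2$, we find
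\[\Phi(y)-\Phi(y-e_i)\geq-\frac1\beta\log\sum_x\rho_xe^{-\beta J_{x,i}}\geq\Big(1-\frac\delta2\Big)\sum_x\rho_xJ_{x,i}.\]
Therefore $W(y)-W(y-e_i)\geq\sum_x\rho_x(J_{x,i}+\delta)>0$. By \eqref{eq:J} and the concavity of the geometric mean, the product of these increments is at least $N_y$. This proves the claim.

The base has at most $(T+1)^d$ sites, so comparison gives
\[w(z)\leq W(z)\leq w^*+\delta\max_xu(x,z)+2d\beta^{-1}\log(T+1)+\delta T.\]
Since $u(x,z)\leq T\log T$ and $\beta^{-1}=T^{1/2}\log T$, the lemma follows.
\end{proof}

\subsection{The three continuum limits}

For $0<\lambda<\infty$ define, with the supremum over the same curves as in \eqref{eq:U},
\begin{equation}\label{eq:Ulambda}
U^\lambda(x)=\lambda^{-1/d}\sup_\gamma\int_0^1\mu_{\lambda f(\gamma(t))}(\gamma'(t))\,dt.
\end{equation}
We also set $U^0=c_dd^{-1}U$ and $U^\infty=U$.

\begin{theorem}\label{thm:limit}
Assume (A), and let $k\to\infty$, $h\to0$ and $kh^d\to\lambda\in[0,\infty]$. Then $U^\lambda$ is continuous and $\hat U_h\to U^\lambda$ uniformly on $[0,1]^d$, in probability.
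\end{theorem}
\begin{proof}
Once $U^\lambda$ is known to be continuous, it is enough to consider grid points. With probability tending to one, the sample lies between Poisson samples of mean sizes $k\pm k^{2/3}$. As $u$ is monotone in the counts, in the first two cases below we may take the $N_z$ to be independent Poisson variables with means $\lambda_k(f(hz)+o(1))$, uniformly in $z$.

\emph{Case $\lambda=\infty$.} Let $u'$ correspond to $N_z'=\lambda_kf(hz)$. Then $k^{-1/d}u'(\vb0,\cdot)$ is the output of the scheme for the exact density, which converges uniformly to $U$ by~\cite{ceh15}; see~\cite[proof of Lemma 2.4]{calder17} for continuous $f$. The variables $\eta_z=|(N_z/\lambda_k)^{1/d}-f(hz)^{1/d}|$ tend to zero in probability and are bounded by $C+N_z/\lambda_k$. So $\E e^{\theta\eta_z}\to1$ for every $\theta$, uniformly in $z$. Lemma~\ref{lem:path}, applied to $\lambda_k^{1/d}\eta_z$, gives $\E\max|u-u'|=o(\lambda_k^{1/d}m)=o(k^{1/d})$.

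\emph{Case $0<\lambda<\infty$.} Let $V=\lambda^{1/d}U^\lambda$. Fix $\rho>0$, and write $o_\rho(1)$ for quantities that tend to zero with $\rho$. A \emph{$\rho$-partition} of $x$ is a sequence $\vb0=x^0\leqq\dots\leqq x^J=x$ with $\tau(x^j-x^{j-1})\leq\rho$. Its \emph{sum} is $\sum_j\mu_{\lambda f(x^j)}(x^j-x^{j-1})$. Lemma~\ref{lem:shape} has two consequences.
\begin{itemize}
\item[(i)] Every $\rho$-partition has sum at most $V(x)+o_\rho(1)$, by linear interpolation.
\item[(ii)] Some $\rho/2$-partition with $J\leq2d/\rho+1$ has sum at least $V(x)-o_\rho(1)$. To see this, cut a nearly optimal curve into pieces and apply Jensen's inequality on each.
\end{itemize}
Replacing the points in (ii) by their componentwise minima with a nearby $x'\leqq x$ shows that the nondecreasing function $V$ is continuous.

Realize the counts for all means from one unit rate Poisson process per site. On a box with $\tau(y-x)\leq\rho m$, the counts then lie between two \iid~Poisson fields whose means are within $o_\rho(1)$ of $\lambda f(hy)$ and belong to a finite set depending on $\rho$. By Lemma~\ref{lem:shape}, uniformly over such boxes and in probability,
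\begin{equation}\label{eq:local}
|u(x,y)-\mu_{\lambda f(hy)}(y-x)|\leq o_\rho(1)\,\tau(y-x)+o(m).
\end{equation}
Round the partition in (ii) down to the grid. Then \eqref{eq:super} and \eqref{eq:local} give $u(\vb0,z)/m\geq V(hz)-o_\rho(1)-o(1)$.

For the converse, all counts are at most $\log(dm)$ with probability tending to one. Apply Lemma~\ref{lem:max} to $u(\vb0,\cdot)$ with $T=dm$, descending at most $\rho m$ levels at a time. After at most $2d/\rho+1$ steps we obtain
\[u(\vb0,z)\leq\sum_ju(x^{j-1},x^j)+o(m),\]
where $(hx^j)$ is a $\rho$-partition of $hz$. By \eqref{eq:local} and (i), $u(\vb0,z)/m\leq V(hz)+o_\rho(1)+o(1)$. Both bounds are uniform in $z$. Since $k^{1/d}=\lambda_k^{1/d}m$, we conclude by letting $\rho\to0$.

\emph{Case $\lambda=0$.} Call a sequence of distinct samples a \emph{weak chain} if the indices of their cells are nondecreasing, and a \emph{strict chain} if the indices increase in every coordinate. Let $\ell^+(z)$ and $\ell^-(z)$ be the greatest lengths of weak and strict chains in $(\vb0,hz]$. The longest chain function $u_k(hz)$ of the sample lies between them. So does $u(\vb0,z)$, by \eqref{eq:Gbounds} and induction. In view of the limit $k^{-1/d}u_k\to U^0$ from~\cite{ceh14}, it suffices to show that $\max(\ell^+-\ell^-)=o(k^{1/d})$ in probability.

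Two consecutive members of a weak chain are \emph{tied} if their cells share a coordinate. Deleting the second member of every tie leaves a strict chain. So if $\ell^+(z)-\ell^-(z)\geq2dq$, there is a weak chain made of $q$ disjoint pairs, all tied in the same coordinate. Let $q=\lceil\eps k^{1/d}\rceil$, so that $\eps\lambda_k^{1/d}\leq q/m\leq1$ for large $k$. The expected number of such chains is at most
\[d\binom{m+2q}{2q}^{d-1}\binom{m+q}{q}\big(\lambda_k\|f\|_\infty\big)^{2q}\leq d\Big[C\lambda_k^2\Big(\frac mq\Big)^{2d-1}\Big]^q\leq d\big[C\eps^{1-2d}\lambda_k^{1/d}\big]^q.\]
This tends to zero for every $\eps>0$, which completes the proof.
\end{proof}

\section{Bias of the limit}\label{sec:bias}

For $v>\vb0$ define
\[\kappa_r(v)=\frac{\mu_r(v)}{d(rv_1\cdots v_d)^{1/d}},\]
which depends only on the direction of $v$. If $f$ equals a constant $f_0$ on the box from $\vb0$ to $x$, then straight lines are optimal in \eqref{eq:U} and \eqref{eq:Ulambda}, and
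\begin{equation}\label{eq:ratio}
U^\lambda(x)=\kappa_{\lambda f_0}(x)\,U(x).
\end{equation}
Thus \eqref{eq:bias} is a statement about $\kappa_r(\vb1)$. In this section the $N_z$ are \iid~Poisson with mean $r$.

\subsection{Reduction to a finite cone}

For $\alpha>\vb0$ let
\[H_r(\alpha)=\max_{v\in\Delta}\{\mu_r(v)-\alpha\cdot v\}.\]
By symmetry and concavity,
\begin{equation}\label{eq:diag}
H_r(r^{1/d}\vb1)=r^{1/d}(\kappa_r(\vb1)-1).
\end{equation}
Let $w$ solve (S) with $w(x)=\alpha\cdot x$ on level $0$, and put $\chi(z)=w(z)-\alpha\cdot z$. The law of $\chi(z)$ depends only on $T=\tau(z)$, and we write $\chi_T$ for a variable with this law.

\begin{lemma}\label{lem:finite}
For $T\geq2$, the mean and every median of $\chi_T/T$ lie within $C\sqrt{(1+r)/T}\,\log T$ of $H_r(\alpha)$, where $C=C(d)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:shape} and~\ref{lem:max}, $\chi_t/t\to H_r(\alpha)$ in probability as $t\to\infty$.

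Let $\tau(z)=T$, and let $K_j$ be the maximum of $\sqrt{N_x}$ over level $j$ of $\C(z,0)$. Since $\E e^{K_j^2}\leq(T+1)^de^{2r}$, we have $\E e^{K_j^2/\sigma^2}\leq2$ with $\sigma^2=C(r+\log T)$. Reveal the counts one level at a time. By \eqref{eq:Gbounds} and comparison, the $j$th martingale increment of $\chi(z)$ is at most $K_j+\E K_j$ in absolute value, and $K_j$ is independent of the earlier levels. Hence
\begin{equation}\label{eq:subg}
\E\exp\big(\theta(\chi_T-\E\chi_T)\big)\leq\exp(C\theta^2\sigma^2T)\qquad\text{for all }\theta\in\R.
\end{equation}
In particular the medians of $\chi_T$ are within $C\sigma\sqrt T$ of its mean.

For $y$ on level $iT$, let $\chi'(y)$ be the copy of $\chi_T$ obtained by restarting from the data $\alpha\cdot x$ on level $(i-1)T$. If $\tau(z)=jT$, comparison gives
\[|\chi(z)-j\,\E\chi_T|\leq\max\Big|\sum_{i=1}^j\big(\chi'(y^i)-\E\chi_T\big)\Big|,\]
where the maximum is over $y^1\leqq\dots\leqq y^j=z$ with $\tau(y^i)=iT$. There are at most $(T+1)^{dj}$ such sequences, and along each the terms are independent. By \eqref{eq:subg} and a union bound, the right side is at most $Cj\sigma\sqrt{T\log T}$ with probability tending to one as $j\to\infty$. Divide by $jT$ and let $j\to\infty$.
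\end{proof}

\subsection{Dimension three and higher}

\begin{theorem}\label{thm:high}
Let $d\geq3$.
\begin{itemize}
\item[(a)] As $r\to\infty$, $\kappa_r(\vb1)=1-\dfrac{d-2}{2d^2r}+o(r^{-1})$.
\item[(b)] For every $r>0$ there is a direction $v>\vb0$ with $\kappa_r(v)<1$.
\end{itemize}
\end{theorem}
\begin{proof}
We treat both parts with one parameter $M\to\infty$ and take $T=\lceil M^{5d}\rceil$.
\begin{itemize}
\item In case (a), let $r=M^d$ and $\alpha=M\vb1$, and truncate the counts to $|N-r|\leq r^{2/3}$.
\item In case (b), fix $r$, let $\alpha=(rM^{1-d},M,\dots,M)$, and truncate the counts to $N\leq M^{1/2}$.
\end{itemize}
With probability tending to one, truncation changes no count in a given cone of height $T$. It changes each moment by less than any power of $1/M$.

Let $c(N)=G(-\alpha,N)$ and $p(N)=\nabla_aG(-\alpha,N)\in\Delta$. Fix $\vartheta>0$, put $\theta=\vartheta/M$, and define
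\[L(y,N)=c(N)+\theta^{-1}\log\sum_ip_i(N)e^{\theta y_i},\qquad y\in\R^d.\]

\emph{Step 1.} Suppose $\max y_i-\min y_i\leq M^{3/4}$ and $M$ is large. We claim that
\begin{equation}\label{eq:GL}
G(y-\alpha,N)\leq L(y,N)
\end{equation}
if $\vartheta>1$ in case (a), or if $\vartheta>d$ in case (b). We also claim the reverse inequality in case (a) if $\vartheta<1$.

We may assume $y_1=0$. For $N=0$, which occurs only in case (b), both sides equal $-\alpha_1$. Otherwise the two sides agree to first order at $y=0$, and we compare second derivatives along $t\mapsto ty$, $0\leq t\leq1$. That of $L$ is $(1+o(1))\theta\Var_p(y)$, where $\Var_p(y)=\frac12\sum_{i,j}p_ip_j(y_i-y_j)^2$. By implicit differentiation, that of $G$ is
\begin{equation}\label{eq:hess}
\sum_i\frac{q_i(y_i-q\cdot y)^2}{I_i},\qquad\text{where }I_i=G(ty-\alpha,N)+\alpha_i-ty_i,\quad q_i=\frac{I_i^{-1}}{\sum_jI_j^{-1}}.
\end{equation}
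In case (a), $I_i\sim M$ for all $i$, so \eqref{eq:hess} equals $(1+o(1))M^{-1}\Var_p(y)$.

In case (b), $I_j\sim M$ for $j\geq2$. Hence $I_1\sim NM^{1-d}$, $q_1\to1$, and $q_j\sim p_j\sim NM^{-d}$ for $j\geq2$. By the Cauchy--Schwarz inequality, the term $i=1$ is at most
\[I_1^{-1}\sum_{j\geq2}q_j\sum_{j\geq2}q_jy_j^2\leq(1+o(1))\frac{d-1}M\Var_p(y).\]
The other terms total at most $(1+o(1))M^{-1}\Var_p(y)$. This proves the claims.

\emph{Step 2.} Let $\Gamma=\theta^{-1}\log\E e^{\theta c(N)}$ and $b_i(x)=e^{\theta(c(N_x)-\Gamma)}p_i(N_x)$, so that $\bar b=\E b(x)\in\Delta$. Define $Z=1$ on level $0$ and $Z(x)=\sum_ib_i(x)Z(x-e_i)$ above it. We claim that $|Z-1|\leq M^{-1/2}$ throughout a cone of height $T$, with probability tending to one.

Let $P(y,x)$ be the probability that the walk from $y$ with steps $-e_i$, chosen with probabilities $\bar b_i$, visits $x$. Then
\begin{equation}\label{eq:duh}
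Z(y)-1=\sum_{x:\,\tau(x)>0}P(y,x)\sum_i(b_i(x)-\bar b_i)Z(x-e_i).
\end{equation}
Let $b_*=\min_i\bar b_i$. Since $\bar b_1\geq1/d$, Fourier inversion in the second and third coordinates gives $P(y,x)\leq C/(1+b_*\tau(y-x))$. Hence $\sum_xP(y,x)^2\leq Cb_*^{-1}\log T$.

In case (a), $|b_i-\bar b_i|\leq CM^{-1}$ and $b_*=1/d$. In case (b), $|b_i-\bar b_i|\leq CM^{1/2-d}$ and $b_*\geq M^{-d}/C$. Replace $Z$ by $\min(Z,2)$ on the right of \eqref{eq:duh}. In both cases we get a martingale whose squared increment bounds sum to at most $CM^{-2}\log T$. By Azuma's inequality and a union bound, all these martingales are at most $M^{-1/2}$ in absolute value, with probability tending to one. The claim follows by induction on the level.

\emph{Step 3.} The function $\chi^*(x)=\theta^{-1}\log Z(x)+\Gamma\tau(x)$ satisfies
\[\chi^*(x)=L\big(\chi^*(x-e_1),\dots,\chi^*(x-e_d),N_x\big).\]
By Step 2 its values on one level differ by $O(M^{1/2})$, so Step 1 applies. When \eqref{eq:GL} holds, comparison gives $\chi\leq\chi^*$. Lemma~\ref{lem:finite} then yields
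\[H_r(\alpha)\leq\Gamma+o(M^{1-2d}).\]
When \eqref{eq:GL} is reversed, so is this inequality.

In case (a), $c(N)/M=(N/r)^{1/d}-1$, and Taylor expansion gives
\[\frac\Gamma M=\frac{\vartheta-(d-1)}{2d^2r}+o(r^{-1}).\]
Let $\vartheta\to1$ from both sides and use \eqref{eq:diag} to obtain (a).

In case (b), put $\eta=M^{-d}$. Then $t=c(N)/M$ solves $(r\eta+t)(1+t)^{d-1}=N\eta$, so
\[t=\eta(N-r)-(d-1)\eta^2N(N-r)+O(\eta^3(1+N)^3),\qquad\frac\Gamma M=r\eta^2\Big(\frac\vartheta2-(d-1)\Big)+o(\eta^2).\]
Since $d\geq3$, we can choose $d<\vartheta<2(d-1)$, and then $H_r(\alpha)<0$ for large $M$. For $v\in\Delta$ with $v_i$ proportional to $1/\alpha_i$, this gives $\mu_r(v)<\alpha\cdot v=d(rv_1\cdots v_d)^{1/d}$.
\end{proof}

\subsection{Dimension two}

Let $d=2$, $r\to\infty$, $\eps=(4r)^{-1/2}$ and $\Lambda=\log r$. We write $X\lesssim Y$ if $|X|\leq C\Lambda^CY$. An event is \emph{likely} if its probability is $1-O(r^{-j})$ for every $j$, so that polynomially many likely events hold together. Set
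\[A\psi(z)=\tfrac12\big(\psi(z-e_1)+\psi(z-e_2)\big),\qquad D\psi(z)=\tfrac12\big(\psi(z-e_1)-\psi(z-e_2)\big).\]
For $\alpha=\sqrt r\,\vb1$, the function $\psi=\chi/\sqrt r$ solves
\begin{equation}\label{eq:psi}
\psi=A\psi+\sqrt{1+2\xi+(D\psi)^2}-1,\qquad\xi_z=\frac{N_z-r}{2r}.
\end{equation}
Here $\E\xi=0$, $\E\xi^2=\eps^2$ and $\E\xi^3=2\eps^4$.

We first construct a stationary solution of \eqref{eq:psi} with a different noise. Let $\nu=2r$, and let $\mathcal P$ be the law of a pair $(a,b)$ of independent Poisson variables of mean $\nu$. On level $0$, let $\tilde w$ vanish at $\vb0$ and have \iid~increments distributed as $a-b$. At a site $z$ of the next level, write
\[a_z=\tilde w(z)-\tilde w(z-e_1),\qquad b_z=\tilde w(z)-\tilde w(z-e_2).\]
The difference $a_z-b_z$ is already determined. Draw $(a_z,b_z)$ from $\mathcal P$ conditioned on this difference, independently at the sites of the level, and continue. If the differences on one level are \iid~copies of $a-b$, then the pairs on that level are \iid~with law $\mathcal P$. The differences on the next level are $a_{z-e_2}-b_{z-e_1}$, so they are again \iid~copies of $a-b$. Thus the pairs are \iid~with law $\mathcal P$ on every level.

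Put $\tilde\psi=\tilde w/\nu-\tau$. Then $D\tilde\psi=(b-a)/(2\nu)$ and
\begin{equation}\label{eq:zeta}
\tilde\psi=A\tilde\psi+\zeta,\qquad\zeta=\frac{a+b}{2\nu}-1.
\end{equation}
Hence $\tilde\psi$ solves \eqref{eq:psi} with $\xi$ replaced by
\[\tilde\xi=\frac12\Big(\frac{ab}{\nu^2}-1\Big)=\zeta+\frac12\big(\zeta^2-(D\tilde\psi)^2\big).\]
We couple the two models by generating $N_z$ and $a_z+b_z$ as quantiles of one independent uniform variable per site. Let $\E'$ denote expectation at a site given all lower levels.

\begin{lemma}\label{lem:noise}
At a site where $|D\tilde\psi|\leq\eps\Lambda$, we have $\E'\tilde\xi=0$, $\E'\tilde\xi^3-4\eps^4\lesssim\eps^6$ and $\E'\tilde\xi^6\leq C$. If also $|\xi|\leq\eps\Lambda$, then $\xi-\tilde\xi\lesssim\eps^2$.
\end{lemma}
\begin{proof}
Let $X=ab$ and $S=a+b$. Shifting both indices in the Poisson weights gives
\[\E'[X\varphi(a,b)]=\nu^2\,\E'\varphi(a+1,b+1)\]
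for polynomials $\varphi$. Hence
\[\E'X=\nu^2,\quad\E'XS=\nu^2(\E'S+2),\quad\E'X^2=\nu^2(\nu^2+\E'S+1),\quad\E'X^3=\nu^2\,\E'(X+S+1)^2.\]
Together with $S^2=4X+(a-b)^2$, these yield
\[\E'(X-\nu^2)^3=\nu^2\big(8\nu^2+(a-b)^2+2\E'S+1\big).\]
Now $(a-b)^2\lesssim\nu$, $\E'S\leq C\nu$ and $\nu^{-2}=4\eps^4$, so the first two assertions follow. The other two are proved in the Appendix.
\end{proof}

The next lemma shows that the two models separate at the constant speed
\[\gamma=\tfrac16(2\eps^4-4\eps^4)=-\eps^4/3.\]

\begin{lemma}\label{lem:block}
Let $\ell=\lceil\eps^{-14/5}\rceil$ and $\delta=\eps^{5/4}$. Let $\psi$ solve \eqref{eq:psi} with $\psi=\tilde\psi$ on some level $s\geq0$. For each $z$ on level $s+\ell$, it is likely that $|\psi(z)-\tilde\psi(z)-\gamma\ell|\leq2\delta$.
\end{lemma}
\begin{proof}
By stationarity we take $s=0$, and we work in $\C(z,0)$. Let $Z=e^{\psi-\gamma\tau}$ and $\tilde Z=e^{\tilde\psi}$. Since $Ae^\psi=e^{A\psi}\cosh D\psi$, we have
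\[Z=e^{-\gamma}F(\xi,D\psi)\,AZ,\qquad\tilde Z=F(\tilde\xi,D\tilde\psi)\,A\tilde Z,\qquad F(\xi,g)=\frac{\exp\big(\sqrt{1+2\xi+g^2}-1\big)}{\cosh g}.\]
The expansion $\exp(\sqrt{1+2t}-1)=1+t+t^3/6+O(t^4)$ has no quadratic term. It gives
\begin{equation}\label{eq:F}
F(\xi,g)=1+\xi-\tfrac12\xi g^2+\tfrac16\xi^3+R(\xi,g),
\end{equation}
where $R$ is analytic near the origin and vanishes there to fourth order. Define
\[\tilde\sigma=F(\tilde\xi,D\tilde\psi)-1,\qquad\sigma=\big(e^{-\gamma}F(\xi,D\psi)-1\big)\frac{AZ}{A\tilde Z}-\tilde\sigma.\]
Then $\tilde Z=A\tilde Z+\tilde\sigma A\tilde Z$ and $Z-\tilde Z=A(Z-\tilde Z)+\sigma A\tilde Z$.

Let $\bar Z$ solve $\bar Z=A\bar Z$ with $\bar Z=\tilde Z$ on the base. Let $P(y,x)$ be the probability that the walk from $y$ with equally likely steps $-e_1,-e_2$ visits $x$, and set $P^*(y,x)=P(y,x)\bar Z(x)/\bar Z(y)$. Duhamel's formula gives
\begin{equation}\label{eq:duh2}
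\frac{\tilde Z(y)}{\bar Z(y)}-1=\sum_xP^*(y,x)\frac{A\tilde Z(x)}{\bar Z(x)}\tilde\sigma_x,\qquad
\frac{Z(y)-\tilde Z(y)}{\bar Z(y)}=\sum_xP^*(y,x)\frac{A\tilde Z(x)}{\bar Z(x)}\sigma_x,
\end{equation}
with sums over $x\leqq y$ above the base. The kernel $P^*$ depends only on level $0$, and $P^*(y,\cdot)$ sums to one on each level up to that of $y$.

It is likely that for all $x,x'$ in the base,
\[|\tilde\psi(x)-\tilde\psi(x')|\leq\eps\Lambda|x_1-x_1'|^{1/2}\leq1+|x_1-x_1'|/\sqrt\ell.\]
Condition on a base with this property. Put $t=\tau(y-x)$ and $n=|(y_1-y_2)-(x_1-x_2)|$. If $X$ and $Y$ are the points at which independent walks from $x$ and $y$ reach the base, Jensen's inequality gives $\bar Z(x)/\bar Z(y)\leq\E e^{\tilde\psi(X)-\tilde\psi(Y)}\leq Ce^{n/\sqrt\ell}$. Also $P(y,x)\leq C(1+t)^{-1/2}e^{-n^2/(C(1+t))}$. Therefore $P^*(y,x)\leq C(1+t)^{-1/2}$, and
\begin{equation}\label{eq:Pstar}
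\sum_xP^*(y,x)\leq\ell,\qquad\sum_xP^*(y,x)^2\leq C\sqrt\ell.
\end{equation}

Call $x$ \emph{good} if $|D\tilde\psi(x)|\leq\eps\Lambda$ and, at both $x-e_1$ and $x-e_2$, we have $\frac12\leq\tilde Z/\bar Z\leq2$ and $|Z/\tilde Z-1|\leq\delta$. This is determined by the lower levels. At a good site,
\[A\tilde Z/\bar Z\leq2,\qquad|AZ/A\tilde Z-1|\leq\delta,\qquad|D\psi-D\tilde\psi|\leq2\delta.\]
Let $\iota_x$ be the indicator that $x$ is good and $|\xi_x|\leq\eps\Lambda$. At a good site, inserting $\iota_x$ changes the first three moments of $\xi$ and $\tilde\xi$ by less than any power of $\eps$, by the Cauchy--Schwarz inequality. Lemma~\ref{lem:noise} and \eqref{eq:F} now give
\[\iota\tilde\sigma\lesssim\eps,\qquad\E'[\iota\tilde\sigma]\lesssim\eps^4,\qquad\iota\sigma\lesssim\eps^2,\qquad\E'[\iota\sigma]\lesssim\eps^3\delta.\]
To check the last bound, write $F=F(\xi,D\psi)$ and $\tilde F=F(\tilde\xi,D\tilde\psi)$, so that
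\[\sigma=(F-\tilde F)+(e^{-\gamma}-1)F+\Big(\frac{AZ}{A\tilde Z}-1\Big)(e^{-\gamma}F-1).\]
In $F-\tilde F$, the terms linear in the noise have mean zero, the terms $\xi^3/6$ and $\tilde\xi^3/6$ contribute $\gamma$, and the two remainders $R$ differ by $\lesssim\eps^3\delta$. The second summand has mean $-\gamma$ up to $\lesssim\eps^8$. The third has mean $\lesssim\delta\eps^4$.

Insert $\iota_x$ into both sums in \eqref{eq:duh2}, and split each into its conditional means and a martingale. By \eqref{eq:Pstar} and Azuma's inequality, it is likely that for every $y$ in the cone the two sums are, respectively,
\[\lesssim\eps\ell^{1/4}+\eps^4\ell\lesssim\eps^{3/10}\qquad\text{and}\qquad\lesssim\eps^2\ell^{1/4}+\eps^3\delta\ell\lesssim\eps^{1/20}\delta.\]
It is also likely that $|\xi|,|D\tilde\psi|\leq\eps\Lambda$ throughout the cone. On these events, induction on the level shows that $\iota_x=1$ at every site above the base, and that $|Z(z)/\tilde Z(z)-1|\leq\delta$.
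\end{proof}

\begin{theorem}\label{thm:plane}
Let $d=2$. As $r\to\infty$, $\kappa_r(\vb1)=1-\dfrac1{48r^2}+o(r^{-2})$.
\end{theorem}
\begin{proof}
Let $T=\ell\lceil\eps^{-20}\rceil$ and $z=Te_1$, and let $\psi=\chi/\sqrt r$, which vanishes on level $0$. It is likely that $\tilde\psi\lesssim\eps T^{1/2}$ on the base of $\C(z,0)$. It is also likely that the conclusion of Lemma~\ref{lem:block} holds at every site of this cone whose level is a positive multiple of $\ell$. Applying the comparison principle once for each block of $\ell$ levels, we get
\[|\psi(z)-\tilde\psi(z)-\gamma T|\leq2\delta T/\ell+C\Lambda^C\eps T^{1/2}=o(\eps^4T).\]

By \eqref{eq:zeta}, $\tilde\psi(z)$ is an average of its values on the base plus $\sum_xP(z,x)\zeta_x$. On each level the $\zeta_x$ are independent, with mean zero and variance $\eps^2$. The triangle inequality over levels gives
\[\|\tilde\psi(z)\|_{L^2}\leq C\eps T^{1/2}+C\eps\sum_{t=1}^Tt^{-1/4}=o(\eps^4T).\]
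So the medians of $\chi_T/(\sqrt r\,T)$ are $\gamma+o(\eps^4)$. Since $\gamma=-1/(48r^2)$, Lemma~\ref{lem:finite} and \eqref{eq:diag} complete the proof.
\end{proof}

\section{Accuracy of the ranking}\label{sec:rank}

In~\cite{ceh15} a ranking is scored by the fraction of pairs of data points that it puts in the correct order. When the subsample is fixed and the number of data points tends to infinity, this score converges to
\[\mathrm{Acc}_k=\iint\vb1\big\{(U(x)-U(y))(\hat U_h(x)-\hat U_h(y))>0\big\}f(x)f(y)\,dx\,dy.\]

\begin{theorem}\label{thm:rank}
Let $d\geq2$, $k\to\infty$ and $h\to0$. Then $\mathrm{Acc}_k\to1$ in probability for every density satisfying (A) if and only if $kh^d$ has no limit point in $(0,\infty)$.

More precisely, if $kh^d\to\lambda\in(0,\infty)$, there are a smooth positive density and a constant $c>0$ such that $\mathrm{Acc}_k\leq1-c$ with probability tending to one. The uniform density has this property for every $\lambda$ when $d\geq3$, and for all sufficiently large $\lambda$ when $d=2$.
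\end{theorem}
\begin{proof}
By \eqref{eq:U}, $U$ is strictly increasing in the direction $\vb1$, so its level sets have measure zero. If $kh^d$ tends to $0$ or to $\infty$, then $\hat U_h$ converges to a positive multiple of $U$ by Theorem~\ref{thm:limit}, and so $\mathrm{Acc}_k\to1$. Passing to subsequences proves sufficiency, and reduces necessity to the second paragraph of the statement.

We first show that $\sup_v\kappa_r(v)\geq1$ for every $r>0$. Suppose that $\kappa_r\leq\kappa$ for some $\kappa\in(0,1)$, and let $\alpha=(\kappa^drM^{1-d},M,\dots,M)$. The arithmetic-geometric mean inequality gives $H_r(\alpha)\leq0$. On the other hand, $G$ is convex in $a$, so $\E\chi_T\geq\E\chi_{T-1}+\E G(-\alpha,N)$. Hence $H_r(\alpha)\geq\E G(-\alpha,N)$ by Lemma~\ref{lem:finite}. As $M\to\infty$, the nonnegative quantity $M^{d-1}(G(-\alpha,N)+\alpha_1)$ tends to $N$. Fatou's lemma gives
\[\liminf_{M\to\infty}M^{d-1}H_r(\alpha)\geq(1-\kappa^d)r>0,\]
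which is a contradiction.

By Theorems~\ref{thm:high} and~\ref{thm:plane}, it follows that $\kappa_r$ is not constant if $d\geq3$, or if $d=2$ and $r\geq r_0$ for some $r_0$. Given $\lambda$, take $f_0=1$ if $d\geq3$ or $\lambda\geq r_0$, and let $f$ be uniform. Otherwise take $f_0=r_0/\lambda$, and let $f$ be any smooth positive density that equals $f_0$ on a small cube with a corner at $\vb0$. In either case \eqref{eq:ratio} holds near the origin, with a nonconstant factor $\kappa_{\lambda f_0}$.

Choose directions with $\kappa_{\lambda f_0}(v)<\kappa_{\lambda f_0}(v')$. Take small multiples $x$ of $v$ and $y$ of $v'$ for which $U(x)/U(y)$ is slightly larger than one. Then $U(x)>U(y)$ while $U^\lambda(x)<U^\lambda(y)$. By continuity these inequalities hold with a fixed margin on an open set of pairs. By Theorem~\ref{thm:limit}, $\hat U_h$ puts all of these pairs in the wrong order with probability tending to one.
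\end{proof}

\subsection{Discussion}

Under (A), the consistency of Algorithm~\ref{alg} is decided by the number of samples per cell alone. The case $\lambda=0$ also connects the two methods compared in~\cite{ceh15}: on a very fine grid, PDE-based ranking agrees to leading order with sorting the subsample. The two outer regimes can be told apart by the values of $\hat U_h$ only when $d\geq3$, where $c_d<e<d$. In those dimensions, $\hat U_h\to U$ for all densities satisfying (A) if and only if $kh^d\to\infty$.

Some questions remain. We have not proved rates in Theorem~\ref{thm:limit}, and we have not treated densities that vanish or jump. In the plane, the densities we exhibit for $\lambda<r_0$ are concentrated near the origin. We do not know whether the uniform density is ranked incorrectly for those $\lambda$ as well. Finally, \eqref{eq:bias} is an asymptotic statement, and it would be useful to know how large the planar bias is when $\lambda$ is near one.

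\appendix
\section*{Appendix}

We prove the last two assertions of Lemma~\ref{lem:noise} by the usual quantile coupling argument; see~\cite{mason}. Let $\phi$ be the standard normal density. For $n\in\{r,2r\}$ and $|j-n|\leq C\Lambda^2\sqrt n$, Stirling's formula shows that a Poisson variable of mean $n$ equals $j$ with probability
\[n^{-1/2}\phi\big((j-n)/\sqrt n\big)\big(1+O(\eps\Lambda^6)\big).\]
Condition on $a-b$, where $|a-b|\leq\Lambda/\eps$, and note that
\[\frac{(a-\nu)^2+(b-\nu)^2}{\nu}=\frac{\zeta^2}{\eps^2}+\frac{(a-b)^2}{2\nu}.\]
Both $\xi/\eps$ and $\zeta/\eps$ then take values in lattices of spacing $2\eps$, with masses proportional to $\phi(t)(1+O(\eps\Lambda^6))$ for $|t|\leq\Lambda^2$. Both laws are log-concave, since the ratios of consecutive masses are $r/(N+1)$ and $\nu^2/((a+1)(b+1))$. Hence the masses for $|t|>\Lambda^2$ are $O(e^{-\Lambda^2|t|/3})$. This bounds all conditional moments of $\zeta$, and so of $\tilde\xi$.

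It also shows that for $|t|\leq2\Lambda$, the upper and lower tail probabilities of both variables at $t$ equal the Gaussian ones up to a factor $1+O(\eps\Lambda^6)$. The logarithm of the Gaussian upper tail has slope bounded away from zero on $[-1,\infty)$, and symmetrically for the lower tail. Therefore, when $|\xi|\leq\eps\Lambda$, the quantiles $\xi/\eps$ and $\zeta/\eps$ are both within $O(\eps\Lambda^6)$ of the same Gaussian quantile. Thus $\xi-\zeta\lesssim\eps^2$. Finally, $\tilde\xi-\zeta=\frac12(\zeta^2-(D\tilde\psi)^2)\lesssim\eps^2$. \qed

\end{document}
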